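# A randomized robust SQP algorithm with subpolynomial complexity for bounded runs on smooth problems of fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an SQP algorithm for nonlinear programs that may be infeasible and need not satisfy a constraint qualification. It uses only function values and first derivatives, and its subproblems are convex quadratic programs and linear systems. Suppose that the inner and outer iterates are bounded, and that the Hessian approximations are bounded and uniformly positive definite. For $C^2$ data, every accumulation point of the outer iterates is a KKT point, an infeasible stationary point or a singular stationary point. For $C^\infty$ data, with probability one and for every $\delta>0$, the algorithm needs only $O(\epsilon^{-\delta})$ evaluations and subproblems to find an unscaled $\epsilon$-KKT point or an infeasible $\epsilon$-stationary point of the constraint violation. No Łojasiewicz inequality or second-order condition is required. The constant depends on $\delta$, the run and the problem, including its dimension, and arithmetic is exact. Under linear independence, second-order sufficiency and a Dennis–Moré condition, a run converging to a KKT point eventually takes full Han–Powell steps and converges Q-superlinearly.

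**Key words.** SQP algorithm, constrained optimization, infeasibility, complexity, extrapolation

**AMS subject classifications.** 65K05, 90C30, 90C55, 90C60

## 1. Introduction

The problem studied in this paper is

$$\min f(x)\quad\text{s.t.}\quad c_i(x)=0\ (i\in E),\qquad c_i(x)\ge0\ (i\in I),\tag{1.1}$$

where $x\in R^n$ and $E\cup I=\{1,\dots,m\}$. We write $g=\nabla f$, and $\nabla c$ is the matrix with columns $\nabla c_i$. The vector $c_-$ has components $c_i$ for $i\in E$ and $\min(0,c_i)$ for $i\in I$. Unmarked norms are Euclidean, and $v(x)=\|c(x)_-\|$ is the constraint violation.

At an iterate $x_k$, the Han–Powell method solves

$$\begin{aligned}\min\ & g(x_k)^Td+\tfrac12d^TB_kd\\ \text{s.t. }& c_i(x_k)+\nabla c_i(x_k)^Td=0\ (i\in E),\qquad c_i(x_k)+\nabla c_i(x_k)^Td\ge0\ (i\in I).\end{aligned}\tag{1.2}$$

Both (1.2) and (1.1) can be infeasible. Burke and Han [8], Yuan [31], and Liu and Yuan [26] designed methods that allow for this. The main global result of [26, Theorem 4.7] says that feasible accumulation points are KKT points, provided that the iterates, penalty parameters and multipliers are bounded. For unbounded penalty parameters, Lemmas 4.4 and 4.5 of [26] describe one subsequential limit, an infeasible or a singular stationary point. A rate is obtained only near a regular solution.

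Later methods converge rapidly to regular infeasible stationary points [7, 14], or to degenerate KKT points satisfying second-order sufficiency [18]. Rates have also been derived from the Łojasiewicz inequality [4, 23, 28]. That inequality can fail for $C^\infty$ functions.

Without such hypotheses, one has worst-case bounds:

- The ghost-penalty SQP method needs $O(\epsilon^{-4})$ iterations [16].
- The two-phase method of [10] needs $O(\epsilon^{-2})$ evaluations for a scaled stopping test.
- Li and Milz [25] obtain $O(\epsilon^{-2})$ for Fritz John points under a feasibility-reduction condition.
- Models built from higher derivatives lower the exponent, but it remains above $1$ however smooth the data are [2, 11].

We show that in fixed dimension a robust SQP method can make the exponent arbitrarily small. Call $x$ an *$\epsilon$-KKT point* with multiplier $\lambda$ if

$$v(x)\le\epsilon,\qquad \|g(x)-\nabla c(x)\lambda\|\le\epsilon,\qquad \lambda_I\ge0,\qquad \lambda_i=0\ \text{ if } i\in I,\ c_i(x)>\epsilon.\tag{1.3}$$

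Call $x$ an *$\epsilon$-solution* if it is an $\epsilon$-KKT point, or if $v(x)>\epsilon$ and $\|\nabla v(x)\|\le\epsilon$.

**Theorem 1.1.** *Let $f$ and $c$ be $C^2$. Run Algorithm 2.2 with bounded, uniformly positive definite matrices. Call a run bounded if its inner and outer iterates are bounded.*

(i) *In a bounded run, every accumulation point of the outer iterates $\{x_k\}$ is a KKT point, an infeasible stationary point or a singular stationary point (Definition 3.1). A feasible accumulation point at which the local error bound holds is a KKT point.*

(ii) *Let $f$ and $c$ be $C^\infty$. With probability one, if the run is bounded, then for every $\delta>0$ it finds an $\epsilon$-solution with $O(\epsilon^{-\delta})$ evaluations of $(f,c,g,\nabla c)$ and subproblems, as $\epsilon\to0$. For a given $\delta$, data of class $C^p$ with $p=p(n,\delta)$ suffice.*

(iii) *Suppose that a bounded run converges to a KKT point where linear independence, second-order sufficiency and the Dennis–Moré condition (5.1) hold. Then it eventually takes full Han–Powell steps and converges Q-superlinearly.*

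Parts (i) and (iii) give the conclusions of [26] for a new algorithm and the Euclidean norm, with a necessary correction to the definition of singular points. They do not assume bounded penalty parameters, bounded multipliers or strict complementarity. Their proofs follow known lines [3, 6, 22, 24]. The new result is (ii). We know of no such bound for a local descent method, even without constraints.

The constant in (ii) depends on the dimension, and our estimate of it grows very rapidly with $n$. In unrestricted dimension, an exponent above $1$ is unavoidable [9]. In fixed dimension, subpolynomial bounds are known for global minimization of smooth functions by sampling a whole box [27]. We expect that grid interpolation and real algebraic algorithms would also give such a bound for (1.1). Part (ii) shows that no global sampling is needed. Our algorithm is not told a bounding box, $p$ or $\delta$, and it stores only a few vectors and matrices at each of $n$ levels.

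Several ingredients come from earlier work. Extrapolating along a valley is the idea of the ravine method [17] and of high-order continuation [1]. Temporarily fixed variables occur in inertia-controlling methods [19], and random perturbations in probability-one homotopies [12]. The analysis uses Yomdin's polynomial approximation approach to Sard's theorem [29], a curve selection argument like that of D'Acunto and Kurdyka [13], and derivative estimates for algebraic arcs as in [5, 30].

Section 2 states the algorithm, and section 3 gives its stationary properties. Global convergence and the complexity bound are proved in section 4, and local convergence in section 5. Section 6 discusses limitations.

## 2. The algorithm

Each outer iteration first tries the Han–Powell step. If it is rejected, we reduce a quadratic penalty function. For $\rho\in(0,1]$ and $a\in R^n$ define

$$\psi_a(x)=\rho f(x)+\tfrac12v(x)^2-a^Tx.\tag{2.1}$$

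Let $V_l$ be the span of the first $l$ coordinate vectors, and let $\nabla_l$ denote the vector of the first $l$ partial derivatives. At a point $z$ we form two kinds of trial points in $z+V_l$.

*The line search point.* Choose a positive definite $B$ and solve

$$\min_{d\in V_l}\ (\rho g(z)-a)^Td+\tfrac12\|(c(z)+\nabla c(z)^Td)_-\|^2+\tfrac12d^TBd.\tag{2.2}$$

With slack variables this is a convex quadratic program, and it is always feasible. The line search point is $z+\beta d$, where $\beta$ is the largest of $1,\frac12,\frac14,\dots$ such that

$$\psi_a(z+\beta d)\le\psi_a(z)+\tfrac12\beta\nabla\psi_a(z)^Td.\tag{2.3}$$

*The extrapolated points.* These depend on a tolerance $\epsilon$ and an integer $q\ge1$. Put

$$K=2n+8,\qquad \tau=\epsilon^K.$$

Describe points of $z+V_l$ by their first $l$ coordinates $(y,t)\in R^{l-1}\times R$, with $z=(y_z,t_z)$. Let

$$A(z)=E\cup\{i\in I:c_i(z)<0\},\qquad \psi_a^A(x)=\rho f(x)+\tfrac12\sum_{i\in A}c_i(x)^2-a^Tx.$$

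For $A=A(z)$, the functions $\psi_a^A$ and $\psi_a$ have the same value and gradient at $z$. Set $F=\nabla_y\psi_a^A$. Let $J$ be the forward-difference approximation, with increment $\tau$, to the Jacobian $F_y(z)$. If $J$ is singular, there are no extrapolated points.

Otherwise, for $i=0,\dots,q$, obtain $y^i$ from $y_z$ by $q$ iterations of

$$y\leftarrow y-J^{-1}F(y,t_z+i\tau).\tag{2.4}$$

Let $Y_j$ be the vector polynomial of degree at most $j$ with $Y_j(t_z+i\tau)=y^i$ for $0\le i\le j$. The extrapolated points are those points

$$\big(Y_j(t_z+s),\,t_z+s\big),\qquad 0\le j\le q,\quad s=\pm\epsilon^{i/q},\quad 0\le i\le4q,\tag{2.5}$$

that lie within distance $1$ of $z$. For $l=1$ there is no $y$, and they are simply $z+se_1$. Forming and comparing them takes $O(n+q^2)$ evaluations and one matrix factorization.

The points (2.5) follow the curve $F=0$. That curve may turn back, so the procedure below reaches another branch by calling itself in one dimension fewer. The parameters $\rho$ and $q$ are the same in all nested calls.

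**Procedure 2.1** ($P(l,a,x,\epsilon)$).

*Step 0.* If $l=0$, return $x$.

*Step 1.* Draw $b$ uniformly from $[0,\epsilon/(2n)]^{l-1}\times\{0\}^{n-l+1}$, independently of the past. Put $\tau=\epsilon^K$ and $z=P(l-1,a+b,x,\tau)$.

*Step 2.* If $\|\nabla_l\psi_a(z)\|\le\epsilon$, return $z$.

*Step 3.* With $a+b$ in place of $a$, form the line search point and the extrapolated points at $z$. Let $\hat z$ minimize $\psi_{a+b}$ among them.

*Step 4.* Put $z^+=P(l-1,a+b,\hat z,\tau)$. If $\psi_{a+b}(z^+)\le\psi_{a+b}(z)-\epsilon^3$, set $z=z^+$ and go to Step 2. Otherwise *restart*, that is, return $P(l,a,x,\epsilon/2)$.

**Algorithm 2.2.**

*Step 0.* Choose $x_0$ and $B_0$. Set $\Lambda_0=1$ and $k=0$.

*Step 1.* Put $w_k=2^{-k-1}$. If (1.2) is infeasible, go to Step 2. Otherwise let $d_k$ be its solution. If $\|d_k\|\le\sqrt{w_k}$ and $x_k+d_k$ is a $w_k$-KKT point with a multiplier satisfying $\|\lambda\|_\infty\le\Lambda_k$, set $x_{k+1}=x_k+d_k$ and $\Lambda_{k+1}=\Lambda_k$, and go to Step 3.

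*Step 2.* Put $\rho=w_k^2$ and $q=k+1$. Let $x$ be whichever of $x_k$ and $x_0$ has the smaller value of $\psi_0$. Set $x_{k+1}=P(n,0,x,w_k^3)$ and $\Lambda_{k+1}=2\Lambda_k$.

*Step 3.* Choose $B_{k+1}$, increase $k$ by one, and go to Step 1.

The multiplier test in Step 1 is a linear least squares problem with bounds. The comparison with $x_0$ is a familiar safeguard [20]. The *outer iterates* are the $x_k$. The *inner iterates* are the points $z,\hat z,z^+$ of all calls of Procedure 2.1.

Since $\|b\|\le\epsilon/2$ and $\tau\le\epsilon/4$, every call satisfies $\epsilon\le1/8$ and $\|a\|+\epsilon\le1$.

*Example 2.3.* Consider a region where all constraints are inactive and $f=(x_1-x_2^2)^2+\nu x_2$, with $\nu>0$ small. Take $l=2$ and $a=0$. The curve $F=0$ is the parabola $x_1=x_2^2$. A step along its tangent that lowers $x_2$ by $s$ changes $f$ by $s^4-\nu s$, so it is useful only for $s<\nu^{1/3}$. In contrast, $Y_2$ reproduces the parabola, and (2.5) permits steps whose length does not shrink with $\nu$.

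## 3. Stationary properties of the algorithm

**Definition 3.1.** *A point $x$ is*

(1) *a KKT point if (1.3) holds with $\epsilon=0$ for some $\lambda$;*

(2) *an infeasible stationary point if $v(x)>0$ and $\min_d\|(c(x)+\nabla c(x)^Td)_-\|=v(x)$;*

(3) *a singular stationary point if $v(x)=0$ and there are infeasible points $z_i\to x$ such that, for every $T>0$,*

$$\lim_{i\to\infty}\ \min_{\|d\|\le Tv(z_i)}\frac{\|(c(z_i)+\nabla c(z_i)^Td)_-\|}{v(z_i)}=1.\tag{3.1}$$

We bound $d$ in (3.1), following [31], whereas [26] does not. Without a bound, none of the three types need exist. In the problem $\min x$ subject to $x^2=0$, the solution is not a KKT point, and the linearized constraint is consistent at every $x\ne0$.

The *local error bound* holds at a feasible point if, for some $T$, every nearby $z$ is within distance $Tv(z)$ of the feasible set.

**Assumption 3.2.** The functions $f$ and $c_i$ are $C^2$ on $R^n$. All matrices $B_k$ and $B$ are symmetric, with eigenvalues in a fixed interval $[M_1,M_2]\subset(0,\infty)$. They, and all tie-breaking rules, may depend measurably on the past.

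Fix a cube $X$ containing $x_0$. We analyze the run until its first inner or outer iterate outside $X$. The letter $C$ denotes constants that may depend on $X$, the problem, $M_1$ and $M_2$, but not on $\rho,a,\epsilon,q,k$ or the random draws.

**Lemma 3.3.** *There is an $\epsilon_0>0$ such that a call $P(l,a,x,\epsilon)$ with $x\in X$ and $\epsilon\le\epsilon_0$ does not restart while its iterates are in $X$. For any $\epsilon$, the number of steps taken in $X$, including nested calls, is bounded in terms of $\epsilon$ and $X$. If the iterates stay in $X$, the call returns $x'\in x+V_l$ with*

$$\|\nabla_l\psi_a(x')\|\le\epsilon,\qquad \psi_a(x')\le\psi_a(x)+C\epsilon.\tag{3.2}$$

*Proof.* We use induction on $l$, the case $l=0$ being trivial. Write $\psi=\psi_{a+b}$. On bounded sets, $\psi$ and $\nabla\psi$ are bounded and Lipschitz, uniformly in $\rho$ and $a+b$.

Whenever Step 3 is reached, $\|\nabla_l\psi(z)\|>\epsilon/2$. On $V_l$, the objective of (2.2) is $M_1$-strongly convex and has a $C$-Lipschitz gradient, equal to $\nabla_l\psi(z)$ at $d=0$. Its minimizer therefore satisfies

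$$-\nabla\psi(z)^Td\ge M_1\|d\|^2,\qquad \|\nabla_l\psi(z)\|/C\le\|d\|\le C.$$

Thus (2.3) gives $\beta\ge1/C$ and $\psi(\hat z)\le\psi(z)-\epsilon^2/C$. By induction,

$$\psi(z^+)\le\psi(\hat z)+C\tau\le\psi(z)-\epsilon^2/C+C\epsilon^K.\tag{3.3}$$

For small $\epsilon$, the test in Step 4 is passed. Hence the number of consecutive restarts is bounded. Between restarts, the test is passed at most $C\epsilon^{-3}$ times. With the induction hypothesis, this bounds the number of steps.

In the execution that returns at Step 2, the first $z$ satisfies $\psi(z)\le\psi(x)+C\tau$, and $\psi(z)$ decreases afterwards. Since $|\psi-\psi_a|\le C\epsilon$ on $X$, we obtain (3.2). ∎

**Lemma 3.4.** *Suppose that the run stays in $X$. If Step 2 of Algorithm 2.2 produces $x_{k+1}$, then $\lambda=-c(x_{k+1})_-/w_k^2$ satisfies*

$$\|g(x_{k+1})-\nabla c(x_{k+1})\lambda\|\le w_k,\qquad \lambda_I\ge0,\qquad \lambda_i=0\ \text{ if } i\in I,\ c_i(x_{k+1})\ge0.\tag{3.4}$$

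*For every $k$ and every $\epsilon\ge Cw_k$, the point $x_{k+1}$ is an $\epsilon$-solution. If $x_0$ is feasible, it is an $\epsilon$-KKT point.*

*Proof.* We have $\nabla\psi_0=w_k^2(g-\nabla c\,\lambda)$ at $x_{k+1}$, so (3.4) follows from (3.2). Points accepted in Step 1 are $w_k$-KKT points, so consider an output of Step 2.

If $v(x_{k+1})\le\epsilon$, then (3.4) gives (1.3). Otherwise $v\nabla v=\nabla c\,c_-$ gives

$$\|\nabla v(x_{k+1})\|\le(\|g(x_{k+1})\|+1)w_k^2/\epsilon,$$

which is at most $\epsilon$ if $\epsilon\ge Cw_k$ with $C$ large enough.

If $x_0$ is feasible, (3.2) gives $\psi_0(x_{k+1})\le w_k^2f(x_0)+Cw_k^3$. Hence $v(x_{k+1})\le Cw_k$. ∎

Boundedness of the run can often be read from the problem.

**Lemma 3.5.** *Suppose that $f$ is bounded below and $v(x)^2/\|x\|\to\infty$ as $\|x\|\to\infty$. Then all runs from $x_0$ stay in one cube.*

*Proof.* The functions $\psi_a$ are coercive, uniformly in $\rho\in(0,1]$ and $\|a\|\le1$. We show by induction on $l$ that calls starting in a bounded set have uniformly bounded iterates. The first $z$ is bounded by the induction hypothesis. Later points $z$ and $\hat z$ have smaller values of $\psi_{a+b}$, so they are bounded. The induction hypothesis then applies to the nested calls. A restart uses the same starting point.

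Calls made by Algorithm 2.2 start at points with $\frac12v(x)^2\le\frac12v(x_0)^2+f(x_0)-\inf f$. Points accepted in its Step 1 have $v\le1$. Both sets are bounded. ∎

The growth condition holds, for instance, if the constraints include finite bounds on all variables.

## 4. Global convergence

Assumption 3.2 holds throughout. We begin with the accumulation points.

**Theorem 4.1.** *In a bounded run, every accumulation point $x^*$ of $\{x_k\}$ has one of the types in Definition 3.1. If $x^*$ is feasible and the local error bound holds there, it is a KKT point.*

*Proof.* Suppose that Step 2 of Algorithm 2.2 is used finitely often. Then $\{x_k\}$ converges, since $\sum\sqrt{w_k}<\infty$. The multipliers in Step 1 are bounded, so the limit is a KKT point.

Suppose that Step 2 is used infinitely often. The distance from $x_k$ to the most recent output of Step 2 tends to zero, again because $\sum\sqrt{w_k}<\infty$. So $x^*$ is the limit of such outputs $z_i=x_{k_i+1}$, with multipliers $\lambda^i$ as in (3.4).

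If a subsequence of $\{\lambda^i\}$ is bounded, then $v(z_i)=w_{k_i}^2\|\lambda^i\|\to0$ along it. Passing to the limit in (3.4) shows that $x^*$ is a KKT point.

Otherwise $z_i$ is infeasible for large $i$, and

$$\|\nabla v(z_i)\|=\|\nabla c(z_i)\lambda^i\|/\|\lambda^i\|\to0.$$

At any infeasible $z$, convexity in $d$ gives

$$\|(c(z)+\nabla c(z)^Td)_-\|\ge v(z)-\|\nabla v(z)\|\,\|d\|.$$

If $v(x^*)>0$, then $\nabla v(x^*)=0$, and $x^*$ is an infeasible stationary point. If $v(x^*)=0$, the inequality yields (3.1).

Finally, suppose that the local error bound holds at $x^*$ with constant $T$. Let $z+d$ be a feasible point nearest to an infeasible $z$ close to $x^*$. Then $\|d\|\le Tv(z)$ and $\|(c(z)+\nabla c(z)^Td)_-\|=O(v(z)^2)$. This excludes (3.1). ∎

We now count the steps of one call $P(l,a,x,\epsilon)$ with $l\ge1$. Fix $\kappa\in(0,\frac12]$, and choose integers

$$j=\lceil6/\kappa\rceil,\qquad p\ge2+K(j+1)/\kappa,\qquad q_0=2K(j+1).\tag{4.1}$$

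Assume that the data are $C^p$ and $q\ge q_0$. Constants may now also depend on $\kappa$ and $p$. We take $\epsilon$ below a threshold with the same dependence, so in particular there is no restart.

Write $\psi=\psi_{a+b}$ and $\psi^A=\psi^A_{a+b}$. Use the coordinates $(y,t)$ on $x+V_l$, and identify $b$ with its first $l-1$ components. A *visit* is a point $z$ at which this call executes Step 3. By Lemma 3.3 and the failure of the test in Step 2,

$$\|\nabla_y\psi(z)\|\le\tau,\qquad|\partial_t\psi(z)|\ge\epsilon/4.\tag{4.2}$$

The value of $\psi$ falls by at least $\epsilon^3$ between visits. Therefore

$$\text{an interval of length }\ell\text{ contains the }\psi\text{-values of at most }1+\ell/\epsilon^3\text{ visits.}\tag{4.3}$$

Put

$$h=\epsilon^\kappa,\qquad\sigma=\epsilon^{n+2},\qquad\text{so that}\qquad\tau/\sigma=\epsilon^{n+6}=\epsilon^4\sigma.$$

Cover $X\cap(x+V_l)$ by at most $Ch^{-n}$ cubes of dimension $l$ and side $h$, chosen independently of $b$. Fix one of them, $Q_0$, and an index set $A$. In the next three lemmas we consider only visits $z\in Q_0$ with $A(z)=A$.

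Let $Q$ be the closed cube of side $3h$ concentric with $Q_0$. Replace $f$ and the $c_i$ by their Taylor polynomials of degree $p-1$ at its center. This turns $\psi$ into a piecewise polynomial $\tilde\psi$, and $\psi^A$ into a polynomial $\tilde\psi^A$. Since $h^{p-2}\le\tau^{j+1}$,

$$\|\psi-\tilde\psi\|_{C^0(Q)}+\|\psi^A-\tilde\psi^A\|_{C^2(Q)}\le C\tau^{j+1}.\tag{4.4}$$

The derivatives of $\psi^A$ and $\tilde\psi^A$ up to order three are bounded by $C$ on $Q$. Moreover,

$$\nabla_y\tilde\psi^A=G-b,$$

where the polynomial map $G$ does not depend on $b$. A visit is *degenerate* if the least singular value $\sigma_{\min}(G_y(z))$ is at most $\sigma$, and *regular* otherwise. For $l=1$ every visit is regular, and statements about $y$, $G$ and $J$ are vacuous.

We use two standard consequences of cell decomposition, definable choice and the monotonicity theorem [15, Chapters 3, 6 and 7]. In each, the number of pieces is bounded uniformly as the sets and polynomials range over a fixed semialgebraic family.

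- **(S1)** Let $S$ be semialgebraic and let $\pi$ be a polynomial. Then $\pi(S)$ is a finite union of points and open intervals. On each interval there is a $C^1$ map $\theta\mapsto u(\theta)\in S$, with monotone components, such that $\pi(u(\theta))=\theta$.
- **(S2)** Let $Z$ be semialgebraic, with finitely many points over each $t$, and let finitely many polynomials be given. Then $Z$ is a finite disjoint union of points and graphs of continuous maps on open $t$-intervals. On each piece, each given polynomial is positive, negative or identically zero.

Our families are parametrized by the Taylor coefficients, $Q,\rho,a,b$ and the tolerances. The number of pieces thus depends only on $n,m,p$ and $j$.

**Lemma 4.2.** *The number of degenerate visits is bounded by a function of $b$ whose expectation is at most $C$.*

*Proof.* We may assume $l\ge2$. By (4.2) and (4.4), degenerate visits lie in

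$$S(b)=\{u\in Q:\ \|G(u)-b\|\le2\tau,\ \ \sigma_{\min}(G_y(u))\le\sigma\}.$$

Let $T(b)$ be the projection of $S(b)$ to the $t$-axis, and let $|T(b)|$ be its measure.

Fix $t$, and divide the corresponding section of $Q$ into at most $C\sigma^{1-l}$ cubes of side at most $\sigma$. Suppose that one contains a point $y_0$ with $\sigma_{\min}(G_y(y_0,t))\le\sigma$. Choose a unit vector $e$ with $\|e^TG_y(y_0,t)\|\le\sigma$. Throughout that small cube,

$$\|G(y,t)-G(y_0,t)\|\le C\sigma,\qquad|e^T(G(y,t)-G(y_0,t))|\le C\sigma^2.$$

Since $2\tau\le\sigma^2$, the $2\tau$-neighborhood of its image has volume at most $C\sigma^{l-2}\sigma^2$. Summing over the small cubes shows that $\{b:t\in T(b)\}$ has volume at most $C\sigma$. Its probability is at most $C\sigma\epsilon^{1-l}\le C\epsilon^3$. By Fubini's theorem,

$$\mathbb E\,|T(b)|\le C\epsilon^3.\tag{4.5}$$

Apply (S1) to $S(b)$ and $\tilde\psi^A$, and write $u(\theta)=(y(\theta),t(\theta))$. Differentiating $\tilde\psi^A(u(\theta))=\theta$ gives

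$$1=(G-b)^Ty'+\partial_t\tilde\psi^A\,t'\le2\tau\|y'\|_1+C|t'|.$$

The components are monotone, $u(\theta)\in Q$, and $t(\theta)\in T(b)$. Integration shows that each interval in (S1) has length at most $C(\tau+|T(b)|)$.

At a visit, $\psi(z)=\psi^A(z)$, which is within $C\tau$ of $\tilde\psi^A(z)$. By (4.3), there are at most $C(1+|T(b)|/\epsilon^3)$ degenerate visits. Now use (4.5). ∎

Regular visits will be compared with the set

$$Z=\{u\in Q:\ G(u)=b,\ \ \det G_y(u)\ne0,\ \ |\partial_t\tilde\psi^A(u)|>\epsilon/8,\ \ |\tilde\psi(u)-\tilde\psi^A(u)|<\epsilon^6\}.$$

Near a point of $Z$, the solutions of $G=b$ form an analytic graph $y=\gamma(t)$. In particular, the fibers of $Z$ over $t$ are discrete and semialgebraic, hence finite. By implicit differentiation, each derivative of $\gamma$ is a rational function of $(y,t)$ whose denominator is a power of $\det G_y$.

Thus (S2) divides $Z$ into at most $C$ points and *arcs*. Each arc is the graph of an analytic map $\gamma$ on an open interval $H$, and every component of $\gamma^{(j+1)}$ and $\gamma^{(j+2)}$ has constant sign on $H$.

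**Lemma 4.3.** *At a regular visit $z$, the matrix $J$ is nonsingular, and there is a point $z^*=(y^*,t_z)\in Z$ with $\|z^*-z\|\le C\tau/\sigma$. If $z^*$ lies on an arc $\gamma$ whose interval contains $[t_z,t_z+j\tau]$, then*

$$\|y^i-\gamma(t_z+i\tau)\|\le C\tau^{j+1}/\sigma\qquad(0\le i\le j).\tag{4.6}$$

*Proof.* By (4.4), $\|J-G_y(z)\|\le C\tau$, so $\|J^{-1}\|\le2/\sigma$. For $t\in[t_z,t_z+j\tau]$ consider

$$\Phi_t(y)=y-J^{-1}F(y,t),\qquad\tilde\Phi_t(y)=y-J^{-1}(G(y,t)-b)$$

on the closed ball of radius $\epsilon\sigma$ about $y_z$. Their derivatives have norm at most

$$(C/\sigma)(\epsilon\sigma+\tau)\le\sqrt\epsilon\le\tfrac12.$$

By (4.2), both maps move $y_z$ by at most $C\tau/\sigma\le\epsilon\sigma/2$. They are therefore contractions of the ball into itself.

Let $\tilde y(t)$ be the fixed point of $\tilde\Phi_t$, which is continuous in $t$, and put $y^*=\tilde y(t_z)$. Then $G(z^*)=b$ and $\|z^*-z\|\le C\tau/\sigma$. Since $\tau/\sigma=\epsilon^4\sigma$, the matrix $G_y(z^*)$ is nonsingular. Since $\tau/\sigma\le\epsilon^7$, the last two conditions defining $Z$ follow from (4.2), (4.4) and $\psi(z)=\psi^A(z)$.

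If $z^*$ lies on an arc as stated, then $\tilde y=\gamma$ on $[t_z,t_z+j\tau]$. Indeed, the set where they agree is nonempty and closed, and it is open by the implicit function theorem.

The maps $\Phi_t$ and $\tilde\Phi_t$ differ by at most $C\tau^{j+1}/\sigma$, and hence so do their fixed points. The $q$ iterations (2.4) approximate the fixed point of $\Phi_{t_z+i\tau}$ within $\epsilon^{q/2}\le\tau^{j+1}$. This proves (4.6). ∎

**Lemma 4.4.** *For every $b$, there are at most $Ch^{-3}$ regular visits.*

*Proof.* Assign each regular visit to the piece of $Z$ containing $z^*$. Lemma 4.3 and (4.4) give

$$|\psi(z)-\tilde\psi^A(z^*)|\le C\epsilon^6.\tag{4.7}$$

By (4.3), at most $C$ visits are assigned to pieces that are single points.

Fix an arc $\gamma:H\to R^{l-1}$ and put $\Psi(t)=\tilde\psi^A(\gamma(t),t)$. Since $G=b$ on the arc, $\Psi'=\partial_t\tilde\psi^A$ there. Thus

$$\epsilon/8<|\Psi'|\le C.\tag{4.8}$$

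We treat the case $\Psi'<0$. The other case is the same with negative steps $s$.

For a visit assigned to the arc, let $r$ be the distance from $t_z$ to the endpoints of $H$. By (4.3), (4.7) and (4.8), at most $C$ visits have $r<\epsilon^3$. Consider a visit with $r\ge\epsilon^3$. We have $r\le3h/2\le1$.

We first show that

$$\|\gamma^{(j+1)}(t)\|\le Cr^{-j-1}\qquad\text{for }|t-t_z|\le r/2.\tag{4.9}$$

For a component $\xi$ of $\gamma$, the sign conditions make $|\xi^{(j+1)}|$ monotone. It is therefore at least $|\xi^{(j+1)}(t)|$ throughout one of $[t-r/4,t]$ and $[t,t+r/4]$. On that interval, take the difference of $\xi$ of order $j+1$, with spacing $r/(4j+4)$. It is bounded by $C$, because the arc lies in $Q$. It also equals $(r/(4j+4))^{j+1}\xi^{(j+1)}(t')$ for some $t'$ in the interval. This proves (4.9).

Next we identify a good extrapolated point. Since $\epsilon^4\le hr\le1$ and $\epsilon^{1/q}\ge h$, the list (2.5) contains a step with

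$$h^2r\le s\le hr.$$

For small $\epsilon$ we also have $j\tau\le hr\le r/2$. By (4.9), the polynomial interpolating the exact values $\gamma(t_z+i\tau)$, $0\le i\le j$, has error at most $Ch^{j+1}$ at $t_z+s$. The Lagrange basis polynomials are bounded there by $C\tau^{-j}$. Together with (4.6), this gives

$$\|Y_j(t_z+s)-\gamma(t_z+s)\|\le C(h^{j+1}+\tau/\sigma)\le C\epsilon^6.$$

This extrapolated point is within $Ch<1$ of $z$, so it takes part in Step 3. By (4.4) and the last condition in the definition of $Z$,

$$\psi(\hat z)\le\Psi(t_z+s)+C\epsilon^6.$$

Now let $z'$ be any later visit assigned to the same arc. By (3.3), (4.7) and the decrease of $\psi$ between visits,

$$\Psi(t_{z'})\le\Psi(t_z+s)+C\epsilon^6.$$

Using (4.8) and $h^2r\ge\epsilon^4$, we conclude that

$$t_{z'}\ge t_z+s-C\epsilon^5\ge t_z+\tfrac12h^2r.\tag{4.10}$$

The points of $H$ at distance between $R$ and $2R$ from its endpoints form at most two intervals, of total length at most $2R$. For $R\ge\epsilon^3$, (4.10) allows at most $Ch^{-2}$ visits there. Summing over dyadic $R$ and over the arcs gives at most $Ch^{-2}\log(1/\epsilon)\le Ch^{-3}$ visits. ∎

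**Theorem 4.5.** *For every $\delta>0$ there is an integer $p=p(n,\delta)$ with the following property. Suppose that Assumption 3.2 holds and the data are $C^p$. Let $W_k$ count the evaluations and subproblems in outer iterations $0,\dots,k$, up to the first inner or outer iterate outside a cube $X$. Then*

$$\mathbb E\,W_k\le C\,2^{\delta k/2}.\tag{4.11}$$

*With probability one, if the run is bounded, it finds an $\epsilon$-solution with $O(\epsilon^{-\delta})$ evaluations and subproblems. For $C^\infty$ data this holds simultaneously for all $\delta>0$.*

*Proof.* Take

$$\kappa=\min\Big\{\frac12,\ \frac{\delta}{12(n+3)K^n}\Big\},$$

and choose $p$ and $q_0$ by (4.1). Sum Lemmas 4.2 and 4.4 over the cubes $Q_0$ and the at most $2^m$ sets $A$. For $q\ge q_0$ and small $\epsilon$, the number of visits in a call is at most a quantity $\mathcal V(b)$ with

$$\mathbb E\,\mathcal V(b)\le Ch^{-n-3}=C\epsilon^{-(n+3)\kappa}.$$

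This bound depends only on $b$ and the arguments of the call. It is valid for every outcome of the nested calls.

Let $N_l(\epsilon)$ be the supremum, over admissible arguments and histories, of the conditional expected number of executions of Step 2 in a level-$l$ call and its nested calls. Then $N_0=0$. A call executes its own Step 2 at most $1+\mathcal V(b)$ times, and makes at most $1+\mathcal V(b)$ calls of level $l-1$. Each of these uses fresh random draws. Conditioning on the history before each of them gives

$$1+N_l(\epsilon)\le C\epsilon^{-(n+3)\kappa}\big(1+N_{l-1}(\epsilon^K)\big).$$

Since $1+K+\dots+K^{n-1}\le K^n$, it follows that

$$N_n(\epsilon)\le C\epsilon^{-(n+3)\kappa K^n}\le C\epsilon^{-\delta/12}.$$

Outer iteration $k$ uses $\epsilon=2^{-3(k+1)}$ and $q=k+1$, so this estimate applies for all $k$ beyond a deterministic index. The earlier iterations have bounded cost by Lemma 3.3. Each execution of Steps 2 and 3 of the procedure takes at most $C(k+1)^2$ evaluations and subproblems. The expected cost of outer iteration $k$ is therefore at most $C(k+1)^22^{\delta k/4}$, and (4.11) follows.

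By Markov's inequality and the Borel–Cantelli lemma, almost surely $W_k\le2^{\delta k}$ for all large $k$. Intersect these events over a countable family of cubes exhausting $R^n$. A bounded run stays in one of them. By Lemma 3.4, it reaches an $\epsilon$-solution at an index with $2^k\le C/\epsilon$, at cost $O(\epsilon^{-\delta})$. For $C^\infty$ data, also intersect over $\delta=1,\frac12,\frac13,\dots$. ∎

Under the hypotheses of Lemma 3.5, no run leaves a suitable $X$, and (4.11) bounds the full expected cost. If $x_0$ is feasible, the point found is an $\epsilon$-KKT point, even when (1.1) has no Lagrange multiplier.

## 5. Local convergence

Let $L(x,\lambda)=f(x)-\lambda^Tc(x)$.

**Assumption 5.1.** (1) The run is bounded and $x_k\to x^*$, where $x^*$ is a KKT point with multiplier $\lambda^*$.

(2) The gradients of the constraints active at $x^*$ are linearly independent.

(3) Put $A^+=E\cup\{i\in I:\lambda_i^*>0\}$ and $W=\nabla^2_{xx}L(x^*,\lambda^*)$. Then $d^TWd>0$ for every $d\ne0$ such that $\nabla c_i(x^*)^Td=0$ for $i\in A^+$ and $\nabla c_i(x^*)^Td\ge0$ for the other active $i$.

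Let $\Pi$ be the orthogonal projection onto $\{d:\nabla c_i(x^*)^Td=0,\ i\in A^+\}$. The Dennis–Moré condition on the solutions of (1.2) is

$$\|\Pi(B_k-W)d_k\|=o(\|d_k\|).\tag{5.1}$$

Under strict complementarity, this is condition (5.14) of [26].

We use the following known estimate [21, 22]. Under parts (2) and (3) of Assumption 5.1, all $(x,\lambda)$ near $(x^*,\lambda^*)$ satisfy

$$\|x-x^*\|\le C\big(\|\nabla_xL(x,\lambda)\|+\|c_E(x)\|+\|\min(\lambda_I,c_I(x))\|\big).\tag{5.2}$$

**Lemma 5.2.** *Under Assumptions 3.2 and 5.1, $\|x_k-x^*\|=O(w_k)$. For large $k$, (1.2) is feasible, and its solution and multiplier satisfy $d_k\to0$ and $\lambda_k\to\lambda^*$.*

*Proof.* At an infeasible point near $x^*$, the vector $\nabla v$ is a combination of gradients of constraints active at $x^*$, with a unit coefficient vector. By linear independence, its norm is bounded away from zero. Lemma 3.4 therefore makes $x_k$ a $Cw_k$-KKT point for large $k$. Its multipliers vanish on inactive constraints and hence tend to $\lambda^*$. Now (5.2) gives the first claim.

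Linear independence also provides $\tilde d_k\to0$ satisfying the linearized active constraints as equations. For large $k$ it is feasible in (1.2), so the optimal value is at most $o(1)$. For any feasible $d$ we have $\lambda^{*T}(c(x_k)+\nabla c(x_k)^Td)\ge0$. Since $g(x_k)-\nabla c(x_k)\lambda^*\to0$ and $\lambda^{*T}c(x_k)\to0$, this gives $g(x_k)^Td\ge-o(1)(1+\|d\|)$. Hence

$$\tfrac12M_1\|d_k\|^2\le o(1)(1+\|d_k\|),$$

and $d_k\to0$. Thus $\lambda_k$ eventually vanishes on inactive constraints. The equation $g(x_k)+B_kd_k=\nabla c(x_k)\lambda_k$ then gives $\lambda_k\to\lambda^*$. ∎

**Theorem 5.3.** *Suppose that Assumptions 3.2 and 5.1 and condition (5.1) hold. Then $x_{k+1}=x_k+d_k$ for all large $k$, and $\|x_{k+1}-x^*\|=o(\|x_k-x^*\|)$.*

*Proof.* Taylor expansion and the optimality conditions of (1.2) give

$$\nabla_xL(x_k+d_k,\lambda_k)=(W-B_k)d_k+o(\|d_k\|).$$

By (5.1), the right side equals $\nabla c(x^*)\mu_k+o(\|d_k\|)$, where $\mu_k=O(\|d_k\|)$ is supported on $A^+$. Put $\lambda_k'=\lambda_k+\mu_k$. Then $\lambda_k'\to\lambda^*$, its inequality components are eventually nonnegative, and

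$$\nabla_xL(x_k+d_k,\lambda_k')=o(\|d_k\|).$$

For large $k$, every constraint in the support of $\lambda_k'$ is active in (1.2), so its value at $x_k+d_k$ is $O(\|d_k\|^2)$. Also $v(x_k+d_k)=O(\|d_k\|^2)$. Estimate (5.2) yields $\|x_k+d_k-x^*\|=o(\|d_k\|)$. Consequently

$$\|d_k\|=O(\|x_k-x^*\|)=O(w_k),\qquad\|x_k+d_k-x^*\|=o(\|x_k-x^*\|).$$

For large $k$, we thus have $\|d_k\|\le\sqrt{w_k}$, and $x_k+d_k$ is a $w_k$-KKT point with multiplier $\lambda_k'$. These multipliers are bounded. If Step 2 of Algorithm 2.2 were used infinitely often, then $\Lambda_k\to\infty$, and Step 1 would accept every sufficiently late step. This is a contradiction. ∎

Theorems 4.1, 4.5 and 5.3 together prove Theorem 1.1.

## 6. Concluding remarks

We report no numerical experiments, and we do not propose Procedure 2.1 as practical software. The tolerance is raised to the power $2n+8$ at each level, so the required precision and the smoothness $p(n,\delta)$ grow very quickly with $n$. Our counts assume exact arithmetic and exact subproblem solutions.

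The rate in Theorem 4.5 concerns the stationarity residual. It does not assert that the whole sequence converges. We do not know whether the same rate can be reached by an SQP method that avoids the recursion over subspaces.
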